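# Tangent cones and expressive power of stochastic dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which cones are tangent to the feasible set of a second order stochastic dominance constraint in $\mathbb R^n$. The outcome is a continuously differentiable function of the decision, the thresholds fill a compact interval, and the differential constraint qualification holds. The answer is given in terms of rectifiable curves and zonoids. All closed convex cones with nonempty interior occur if $n\le3$, but a generic cone does not occur if $n\ge4$. For affine outcomes, finitely many strictly feasible dominance constraints describe every $C^\infty$ convex body of positive curvature. However, they cannot express positive semidefiniteness of a $3\times3$ matrix, even one of trace one, and even with finitely many auxiliary variables and linear constraints.

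**Keywords:** stochastic dominance, semi-infinite optimization, tangent cone, zonoid, extended formulation, semidefinite programming.

## 1. Introduction

Let $(\Omega,\mathscr F,\mathbb P)$ be a probability space with a countably generated $\sigma$-algebra, let $\mathscr L_1=\mathscr L_1(\Omega,\mathscr F,\mathbb P)$, and let $T=[a,b]$. Given a benchmark $Y_0\in\mathscr L_1$ and a continuously Fréchet differentiable mapping $H:\mathbb R^n\to\mathscr L_1$, we study the set

$$X=\{x\in\mathbb R^n:\ G(H(x),t)\le0\ \text{ for all } t\in T\},\tag{1}$$

where

$$G(Y,t)=\mathbb E(t-Y)_+-\mathbb E(t-Y_0)_+ .\tag{2}$$

This is the second order stochastic dominance constraint of Dentcheva and Ruszczyński (2003). The set $X$ need not be convex.

Dentcheva and Ruszczyński (2007) regard (1) as a composite semi-infinite system. For a general convex Lipschitz function $G(\cdot,t)$, they calculate the tangent cone $T_X(x_0)$ under a differential constraint qualification. In that generality, every closed convex cone with nonempty interior is obtained: one takes the identity for $H$ and a support function for $G$. We ask which cones are obtained from the particular function (2).

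The dual of the tangent cone consists of the objective gradients that can be balanced by an implied utility function. Our question thus concerns the first order behavior available to a dominance model. The qualification condition is essential here. If $Y_0=0$ and $T=[0,1]$, then (1) says that $H(x)\ge0$ almost surely, and every closed convex set has this form with an affine $H$.

Section 2 characterizes the tangent cones at qualified points. Section 3 shows that they include all closed convex cones with nonempty interior if and only if $n\le3$. In Section 4 we prove that none of them projects onto the cone $\mathscr S^k_+$ of real positive semidefinite matrices of order $k\ge3$. Section 5 treats whole feasible sets, for affine outcomes under the Slater condition.

Two lines of research are related to ours. The first rewrites a given dominance constraint by means of linear inequalities (see Rudolf and Ruszczyński, 2008; Luedtke, 2008), or relates dominance to zonoids (Koshevoy and Mosler, 1998). To our knowledge, the inverse question has not been considered there. The second concerns lifts of convex sets (Gouveia, Parrilo and Thomas, 2013). Fawzi (2019) proved that $\mathscr S^3_+$ has no lift over a product of second order cones. Averkov (2019) extended the method to semidefinite blocks of bounded size, and Saunderson (2020) to cones with short chains of faces. Our Theorem 4 contains Fawzi's theorem and also covers cones with arbitrarily long chains of faces.

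The combinatorial method of these papers does not apply to (1), because a strictly feasible dominance constraint may have $\mathscr S^k_+$ itself as a face. We use instead the fact that its simultaneously active events are nested. The principal obstacle is that the underlying distributions have no smoothness or algebraic structure.

## 2. Tangent cones. The nonconvex case

For $A\subset\mathbb R^n$, we denote by $\operatorname{cone}A$ the set of finite nonnegative combinations of elements of $A$, and we put
$$A^+=\{d\in\mathbb R^n:\langle s,d\rangle\ge0\ \text{ for all } s\in A\}.$$
A cone is called *solid* if it is closed, convex, different from $\mathbb R^n$, and has nonempty interior. Tangent cones are understood in the sense of Bouligand.

A *zonoid* is a set of the form

$$Z=c+\Big\{\int\lambda u\,d\rho:\ \lambda \text{ measurable},\ 0\le\lambda\le1\Big\},\tag{3}$$

where $\rho$ is a finite measure and $u$ is an integrable function with values in $\mathbb R^n$. Zonoids are convex and compact. Points and ellipsoids are examples. We use the following facts (see Bolker, 1969; Witsenhausen, 1973; Schneider, 2014, Section 3.5).

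**(Z1)** In (3) one can take for $\rho$ an even measure on the unit sphere, for $u$ the identity, and for $c$ the center of $Z$. The mass of $\rho$ is then at most $n\operatorname{diam}Z$. The face exposed by a vector $y$ is a translate of the zonoid generated by the restriction of $\rho$ to the hyperplane orthogonal to $y$.

**(Z2)** Linear images and Hausdorff limits of zonoids are zonoids.

**(Z3)** The support function $h$ of a zonoid satisfies Hlawka's inequality:
$$h(y_1)+h(y_2)+h(y_3)+h(y_1+y_2+y_3)\ge\sum_{i<j}h(y_i+y_j).$$

**(Z4)** Let $h$ be the support function of a full-dimensional ellipsoid. If $\psi$ is even, positively homogeneous, and sufficiently small in the $C^\infty$ topology on the sphere, then $h+\psi$ is the support function of a zonoid. This holds because the cosine transform is a topological automorphism of the even $C^\infty$ functions.

Fix $x_0\in X$ and let $Y=H(x_0)$. The derivative has the form $H'(x_0)d=\langle\xi,d\rangle$, with an integrable random vector $\xi$. Define $I_0=\{t\in T:G(Y,t)=0\}$ and

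$$Z(t)=\big\{\mathbb E[\lambda\xi]:\ \mathbf 1_{\{Y<t\}}\le\lambda\le\mathbf 1_{\{Y\le t\}}\big\}=-[H'(x_0)]^*\partial G(Y,t).\tag{4}$$

**Definition 1** *The* differential constraint qualification *holds at $x_0$ if there exist $d_0\in\mathbb R^n$ and $\delta>0$ such that $\langle s,d_0\rangle\ge\delta$ for all $s\in Z(t)$ and $t\in I_0$.*

Under this condition, Dentcheva and Ruszczyński (2007, Theorem 3) prove that

$$T_X(x_0)=\Big(\bigcup_{t\in I_0}Z(t)\Big)^+ .\tag{5}$$

We call $K\subset\mathbb R^n$ a *dominance cone* if $K=T_X(x_0)$ for some system (1)–(2) and some $x_0\in X$ at which $I_0\neq\emptyset$ and the differential constraint qualification holds.

**Definition 2** *A* necklace *is a set $A=C\cup\bigcup_jZ_j$, where $C$ is a nonempty compact subset of a rectifiable curve, and the $Z_j$ are at most countably many zonoids, each meeting $C$, with $\sum_j\operatorname{diam}Z_j<\infty$.*

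Every necklace is compact.

**Theorem 1** *A set $K\subset\mathbb R^n$ is a dominance cone if and only if $K=A^+$ for a necklace $A$ with $0\notin\operatorname{conv}A$. Every dominance cone can be obtained with an affine $H$ having bounded coefficients, and with $Y_0=H(x_0)$.*

*Proof.* Consider the cone (5). The function $\gamma(t)=\mathbb E[\xi\mathbf 1_{\{Y<t\}}]$ is left continuous, and its variation does not exceed $\mathbb E|\xi|$. Filling its jumps by segments, we see that $C=\operatorname{cl}\gamma(I_0)$ lies on a rectifiable curve. The set $I_0$ is closed and $Z(t)$ contains both $\gamma(t)$ and $\gamma(t+)$. Hence $C$ is contained in $A=\bigcup_{t\in I_0}Z(t)$. Moreover,
$$\operatorname{diam}Z(t)\le\mathbb E\big[|\xi|\mathbf 1_{\{Y=t\}}\big].$$
Thus $A$ is a necklace, and Definition 1 gives $0\notin\operatorname{conv}A$.

Conversely, let $A=C\cup\bigcup_jZ_j$ be a necklace with $0\notin\operatorname{conv}A$. Represent $Z_j$ as in (Z1), with center $c_j$ and measure $\rho_j$. Take a rectifiable curve containing $C$ and add, for each $j$, a straight excursion from a point of $C\cap Z_j$ to $c_j$ and back. The length remains finite. Project the curve onto $\operatorname{conv}A$ and insert pauses of summable durations at the points $c_j$. We obtain a Lipschitz function $\gamma:[0,1]\to\operatorname{conv}A$ whose range contains $C$, and distinct numbers $t_j$ with $\gamma(t_j)=c_j$.

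Let $\Omega$ be the disjoint union of a point $*$ of unit mass, the interval $[0,1]$ with Lebesgue measure, and copies of the unit sphere with the measures $\rho_j$. The total mass $\kappa$ is finite by (Z1), and division by $\kappa$ gives $\mathbb P$. Define
$$(Y,\xi)=\begin{cases}(-1,\ \kappa\gamma(0))&\text{at }*,\\ (t,\ \kappa\gamma'(t))&\text{at }t\in[0,1],\\ (t_j,\ \kappa u)&\text{at the point $u$ of the $j$th sphere.}\end{cases}$$
Put $H(x)=Y+\langle\xi,x\rangle$, $Y_0=Y$, $T=[0,1]$ and $x_0=0$. Then $I_0=T$.

The measures $\rho_j$ are even, so $\mathbb E[\xi\mathbf 1_{\{Y<t\}}]=\gamma(t)$ on $T$. Consequently, $Z(t_j)=Z_j$, and $Z(t)=\{\gamma(t)\}$ for all other $t\in T$. The union of these sets lies between $A$ and $\operatorname{conv}A$. Strict separation of $0$ from $\operatorname{conv}A$ yields the qualification condition, and (5) gives $T_X(0)=A^+$. ■

In the situation of Theorem 1, $\operatorname{cone}A$ is closed, and therefore

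$$K^+=\operatorname{cone}A.\tag{6}$$

## 3. The class of dominance cones

We call a convex body *smooth* if its boundary is of class $C^\infty$ and has positive Gauss curvature everywhere. The next proof combines the rescaling of Benzécri (1960) with local matching of a body by zonoids, an idea found in Weil (1977).

**Theorem 2** *A solid cone $K\subset\mathbb R^n$ is a dominance cone if $n\le3$, if $K$ is polyhedral, or if $n\ge3$ and $K$ is the cone over a smooth convex body. In the last case, $K=(Z_1\cup\dots\cup Z_m)^+$ with finitely many zonoids $Z_j\subset K^+\setminus\{0\}$.*

*Proof.* The cone $K^+$ has a compact convex base. In the first two cases, the extreme points of this base lie on a rectifiable curve contained in the base, and Theorem 1 applies.

Consider the third case. For a zonoid $Z$, write $g_Z(x)=\min_{z\in Z}\langle z,x\rangle$. For each boundary ray of $K$ we shall construct a zonoid $Z\not\ni0$ such that $g_Z\ge0$ on $\partial K$, with equality in a neighborhood of the ray in $\partial K$.

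This suffices. Concavity of $g_Z$ gives $Z\subset K^+$, and finitely many of the neighborhoods cover all boundary rays. Every boundary point of $K$ is then annihilated by a nonzero element of one of the corresponding zonoids, whence $K=(\bigcup_jZ_j)^+$. Their union is a necklace, and its convex hull avoids $0$ because $K^+$ is pointed.

Choose linear coordinates $x=(y,\sigma,\tau)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$ in which the base of $K$ lies in $\{\tau=1\}$, the ray passes through $e=(0,0,1)$, and the boundary of the base near $e$ is the graph
$$\sigma=f(y)=|y|^2+O(|y|^3).$$
Let $K_\varepsilon$ be the image of $K$ under $(y,\sigma,\tau)\mapsto(y/\varepsilon,\sigma/\varepsilon^2,\tau)$. By (Z2), it is enough to treat $K_\varepsilon$ for one $\varepsilon>0$.

In any bounded part of $\{\tau=1\}$ and for small $\varepsilon$, the boundary of $K_\varepsilon$ is the graph of $f_\varepsilon(y)=f(\varepsilon y)/\varepsilon^2$. These functions converge to $|y|^2$ locally in $C^\infty$. All the rescaled bases lie in a fixed paraboloid $\sigma\ge c|y|^2$ with $c>0$, so their distant points have directions close to $(0,1,0)$. Hence the unit vectors of $\partial K_\varepsilon$ approach, uniformly, the boundary of
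$$K_0=\{|y|^2\le\sigma\tau,\ \sigma\ge0,\ \tau\ge0\}.$$
This is a linear image of a circular cone. Thus $K_0=Z_0^+$ for a full-dimensional ellipsoid $Z_0\not\ni0$, and $g_0=g_{Z_0}$ vanishes on $\partial K_0$.

Let $U$ be the cone over a ball around $e$ in $\{\tau=1\}$, and let $\theta(y,\sigma)$ be a smooth compactly supported function equal to $1$ on this ball. Put
$$\psi_\varepsilon(y,\sigma,1)=\theta(y,\sigma)\,g_0(y,f_\varepsilon(y),1),$$
and extend $\psi_\varepsilon$ to an even, positively homogeneous function vanishing for $\tau=0$. Then $\psi_\varepsilon\to0$ in $C^\infty$ on the sphere, and $\psi_\varepsilon=g_0$ on $U\cap\partial K_\varepsilon$.

Choose also an even, positively homogeneous function $\chi\ge0$, smooth away from $0$, which vanishes near $e$ and equals $|x|$ outside $U\cup(-U)$. For a small fixed $\eta>0$ and all small $\varepsilon$, (Z4) provides a zonoid $Z$ with
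$$g_Z=g_0-\psi_\varepsilon+\eta\chi .$$
On $U\cap\partial K_\varepsilon$ we have $g_Z=\eta\chi$, which is nonnegative and vanishes near $e$. On the rest of $\partial K_\varepsilon$ we have $g_Z(x)\ge(\eta-o(1))|x|$ as $\varepsilon\to0$. In particular, $g_Z$ takes a positive value, so $0\notin Z$. ■

For a convex body $D\subset\mathbb R^{n-1}$ with nonempty interior, put $K_D=(\{1\}\times D)^+$. Every pointed solid cone has this form in suitable coordinates. With the Hausdorff metric, these bodies form a Baire space, in which the strictly convex ones are residual (Klee, 1959).

**Theorem 3** *If $n\ge4$, then the bodies $D$ for which $K_D$ is a dominance cone form a meager set.*

*Proof.* Write $\operatorname{pr}(z_0,z')=z'/z_0$ for $z_0>0$. Let $B\subset\mathbb R^{n-1}$ be an open ball with rational center $q$ and rational radius $r$, and let $m$ be a positive integer. Denote by $\mathscr D(B,m)$ the set of bodies $D$ with $\operatorname{dist}(q,\partial D)\le r/2$ for which some zonoid $Z\subset\{1/m\le z_0\le m\}$ satisfies

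$$B\cap\partial D\subset\operatorname{pr}Z\subset D.\tag{7}$$

By Blaschke's selection theorem and (Z2), the set $\mathscr D(B,m)$ is closed.

Suppose that it has an interior point. Then its interior contains a strictly convex body. Approximating that body, we find a simplicial polytope $D\in\mathscr D(B,m)$ whose facets have diameters less than $r/2$. One facet lies in $B$, and it has a triangular face $\Delta$, because $n\ge4$.

For $Z$ as in (7), the set $Z'=Z\cap\operatorname{pr}^{-1}\Delta$ is an exposed face of $Z$, hence a zonoid, and $\operatorname{pr}Z'=\Delta$. Identify the cone over $\Delta$ with $\mathbb R^3_+$. Then $Z'$ lies in $\mathbb R^3_+$ and meets all three axes. Its support function satisfies
$$h(-e_i)=0,\qquad h(-e_i-e_j)=0\quad(i\ne j).$$
By (Z3), $h(-e_1-e_2-e_3)\ge0$. This forces $0\in Z'$, a contradiction. Thus $\mathscr D(B,m)$ is nowhere dense.

Now let $D$ be strictly convex, and let $K_D$ be a dominance cone with necklace $A=C\cup\bigcup_jZ_j$. By (6) and compactness, $A\subset\{1/m\le z_0\le m\}$ for some $m$, and $D=\operatorname{conv}\operatorname{pr}A$. Strict convexity gives $\partial D\subset\operatorname{pr}A$. The compact set $\operatorname{pr}C$ has finite length, so it contains no open part of $\partial D$, whose dimension is at least two. By Baire's theorem, some $\operatorname{pr}Z_j$ contains such a part. Hence $D$ belongs to one of the countably many sets $\mathscr D(B,m)$. ■

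## 4. Semidefinite sections

Projections of a tangent cone correspond to sections of its dual. We shall prove that $\mathscr S^3_+$ is not a section of any cone generated by countably many curves and zonoids. The *direction space* of a nonempty convex set $F$ is the linear span of $F-F$.

**Lemma 1** *The direction spaces of the faces of a zonoid form an at most countable family.*

*Proof.* Every face is reached by passing finitely many times to an exposed face. By (Z1), it is a translate of the zonoid generated by the restriction of $\rho$ to a subspace $E$. Its direction space is the smallest subspace carrying that restriction.

Let $B$ be a Borel set of positive measure, and let $E'$ be a subspace of least dimension with $\rho(B\cap E')>0$. The restriction of $\rho$ to $B\cap E'$ vanishes on all proper subspaces of $E'$. A maximal disjoint family of such pieces is countable and exhausts $\rho$. Thus $\rho=\sum_i\rho_i$, where $\rho_i$ is carried by a subspace $E_i$ and vanishes on its proper subspaces. The direction space in question is the sum of the $E_i$ contained in $E$, and hence the sum of finitely many of them. ■

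The curves require more preparation. Let $\mathbb S$ be the unit sphere of $\mathbb R^3$, and let $w^\perp$ be the great circle orthogonal to $w\in\mathbb S$. We use two consequences of the Kuratowski–Ulam theorem (Kechris, 1995, Theorem 8.41). If $\Theta\subset\mathbb S$ is meager, then $\Theta\cap w^\perp$ is meager in $w^\perp$

**(K1)** for all $w$ in a residual subset of $\mathbb S$;

**(K2)** for all $w$ in a residual subset of $v^\perp$, whatever the point $v\in\mathbb S$.

For (K1), apply the theorem in local product coordinates on the manifold of orthogonal pairs. For (K2), use polar coordinates centered at $v$.

A *window* is a pair $(V,W)$ of nonempty open subsets of $\mathbb S$ such that each point of either set is orthogonal to some point of the other. Any two open sets containing an orthogonal pair contain a window.

Residual subsets $V_0\subset V$ and $W_0\subset W$ are *balanced* if $V_0\cap w^\perp$ is residual in $V\cap w^\perp$ for all $w\in W_0$, and the same holds with the roles exchanged. Applying (K1) countably many times and intersecting, we can shrink any residual pair to a balanced one. A balanced pair has the following property, as well as its symmetric counterpart.

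**(A)** If $w_l\in W_0$, $w_l\to w$, and $v\in V\cap w^\perp$, then there exist $v_l\in V_0\cap w_l^\perp$ with $v_l\to v$.

A *field* on $V$ is a continuous mapping from a residual subset of $V$ to the subspaces of $\mathbb R^n$ of a fixed dimension. We identify a subspace with its orthogonal projector. Fields $P$ on $V$ and $Q$ on $W$ are *orthogonal* if $Q(w)P(v)=0$ whenever $v\perp w$. Orthogonality and inclusion of fields are understood after restriction to suitable residual sets. By (A), orthogonal fields that are continuous everywhere satisfy this identity at all orthogonal pairs.

Suppose that $P$ is continuous on a set $V_0\subset V$. We call $w$ *regular* if $V_0\cap w^\perp$ is dense in $V\cap w^\perp$, and we then put

$$\Sigma(w)=\operatorname{span}\bigcup_{v\in V_0\cap w^\perp}P(v).\tag{8}$$

If regular points $w_l$ converge to a regular point $w$, then every vector of $\Sigma(w)$ is a limit of vectors of $\Sigma(w_l)$. Thus $\dim\Sigma$ is lower semicontinuous on the regular points, and $\Sigma$ is continuous on any set of them where its dimension is constant.

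The next lemma follows a scheme familiar from functional equations, in which the Baire property gives continuity and integration gives smoothness (see Járai, 2005).

**Lemma 2** *Let $P$ and $Q$ be orthogonal fields on a window. On some smaller window, they are contained in orthogonal fields that are defined everywhere and of class $C^1$.*

*Proof.* *Step 1: enlargement.* Among all orthogonal pairs on smaller windows that contain the given fields, choose one with the largest sum of dimensions. Denote it again by $P,Q$, its dimensions by $p,q$, and its window by $(V,W)$. Restrict it to balanced sets $V_0,W_0$.

For $w\in W_0$ we have $\Sigma(w)\subset Q(w)^\perp$, with equality on a relatively open subset of $W_0$. This subset is dense. Otherwise $\dim\Sigma$ would be constant and less than $n-q$ on some open part of $W_0$, and we could enlarge $Q$ to $\Sigma^\perp$ there.

The same reasoning applies to $P$. Shrinking the balanced sets does not change the spans, so we may assume that

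$$Q(w)^\perp=\sum_{v'\in V_0\cap w^\perp}P(v'),\qquad P(v)^\perp=\sum_{w'\in W_0\cap v^\perp}Q(w')\tag{9}$$

for all $v\in V_0$ and $w\in W_0$.

*Step 2: continuity.* By lower semicontinuity, there is an open set $W^\circ$, with $W_0\subset W^\circ\subset W$, such that $\dim\Sigma\ge n-q$ on the set $W_1$ of its regular points. Let $w\in W_1$, and let $w_l\in W_0$ converge to $w$. By (A), every cluster point of $Q(w_l)$ is orthogonal to $\Sigma(w)$, and therefore equals $\Sigma(w)^\perp$. Hence $Q$ extends continuously to $W_1$.

By (K2), the set $W_1\cap v^\perp$ is dense in $W^\circ\cap v^\perp$ for *every* $v$. Repeat the preceding argument with the roles exchanged, forming the spans from $Q$ on $W_1$. Now all points $v$ are regular, so $P$ extends continuously to an open set containing $V_0$. By symmetry, $Q$ extends continuously to an open set containing $W_0$. The extensions remain orthogonal.

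*Step 3: smoothness.* We use two facts about the $L^2$ Sobolev spaces $\mathrm H^s$ on $\mathbb S$. The Funk transform $\mathscr Rf(w)=\int_{w^\perp}f$ maps $\mathrm H^s$ into $\mathrm H^{s+1/2}$ (Strichartz, 1981). For $s>0$, the bounded functions in $\mathrm H^s$ form an algebra (Bahouri, Chemin and Danchin, 2011, Corollary 2.86).

Say that $P$ has *order $s$* if, near each point of $V_0$, we have $\alpha P\in\mathrm H^s$ for some positive continuous function $\alpha$. Define the order of $Q$ likewise. Both fields have order $0$.

Assume that $P$ has order $s$, and fix $w_0\in W_0$. By (9), finitely many spaces $P(v_j)$, with $v_j\in V_0\cap w_0^\perp$, span $Q(w_0)^\perp$. Using smooth cutoffs, we obtain a continuous function $\alpha\ge0$, compactly supported in the domain of $P$ and positive at the $v_j$, with $\alpha P\in\mathrm H^s$.

The matrix function $B=\mathscr R(\alpha P)$ is continuous and positive semidefinite, and it belongs to $\mathrm H^{s+1/2}$. We have $B(w)Q(w)=0$, and $B(w_0)$ has rank $r=n-q$. Thus $\ker B(w)=Q(w)$ near $w_0$. If $\mu_1,\dots,\mu_r$ are the positive eigenvalues of $B(w)$, then
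$$\prod_{i=1}^r\big(\mu_iI-B(w)\big)=\mu_1\cdots\mu_r\,Q(w).$$
The elementary symmetric functions of the $\mu_i$ are, up to sign, coefficients of the characteristic polynomial of $B(w)$. The left side is therefore a fixed polynomial in the entries of $B(w)$, and $Q$ has order $s+1/2$.

Alternating the roles, we find that both fields have order $3$. On a surface, $\mathrm H^3\subset C^1$. Since $P=p\,\alpha P/\operatorname{tr}(\alpha P)$ when $p>0$, the field $P$ is of class $C^1$ near $V_0$. The same holds for $Q$ near $W_0$, and we choose a window inside these neighborhoods. ■

Smooth mappings that send lines into hyperplanes are known to be very rigid (see Timorin, 2012). Lemma 2 lets us exploit a similar rigidity without assuming smoothness.

**Lemma 3** *Let $(V,W)$ be a window, and let $C\not\ni0$ be a compact subset of a rectifiable curve in $\mathbb R^n$. Suppose that $z:V_0\to C$ is continuous on a residual set $V_0\subset V$. Then there is a smaller window $(V',W')$ such that*
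$$z(v)\in\operatorname{span}z(V_0\cap w^\perp)$$
*for all $v$ in a residual subset of $V'$ and all $w$ in a residual subset of $W'$, whether or not $v\perp w$.*

*Proof.* Form the spans (8) for the field $P_0=\mathbb Rz$. On a smaller window, $\Sigma^\perp$ is a field orthogonal to $P_0$. Among all fields on smaller windows that contain $\Sigma^\perp$ and are orthogonal to $P_0$, choose a field $Q$ of the largest dimension $q$.

By Lemma 2 and maximality, we may assume that $Q$ is of class $C^1$ on $W$ and is orthogonal to a $C^1$ field $P$ on $V$. Moreover, $z(v)\in P(v)$ on a residual set $V_1\subset V_0$.

We claim that for each $v_0\in V_1$ there is a nonzero tangent vector $h$ with

$$[P'(v_0)h]\,z(v_0)=0.\tag{10}$$

Suppose not. For each $v$ near $v_0$, choose a cluster value $\zeta(v)\in C$ of $z|_{V_1}$ at $v$. Then $\zeta(v)\in P(v)$, and $\zeta(v)\to z(v_0)$ as $v\to v_0$. Since $P$ is of class $C^1$, there is $c>0$ such that
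$$|\zeta(v)-\zeta(v')|\ge|(I-P(v'))\zeta(v)|=|(P(v)-P(v'))\zeta(v)|\ge c|v-v'|$$
for all $v,v'$ near $v_0$. An open part of the sphere is then a Lipschitz image of a subset of a rectifiable curve, which is impossible. This proves the claim.

Take $v\in V_1$, with $h$ as in (10), and $w\in W\cap v^\perp$ with $\langle h,w\rangle\ne0$. For a tangent vector $g$ at $w$, put $\beta=-\langle v,g\rangle/\langle h,w\rangle$. Then $(\beta h,g)$ is tangent to the manifold of orthogonal pairs. Differentiating $Q(w)P(v)=0$ in this direction and applying the result to $z(v)$, we obtain
$$[Q'(w)g]\,z(v)=-\beta\,Q(w)[P'(v)h]\,z(v)=0 .$$
By continuity, the left side vanishes for all $w\in W\cap v^\perp$. The matrix $Q'(w)g$ is symmetric, so $z(v)$ is orthogonal to
$$Q_1(w)=Q(w)+\sum_g\operatorname{range}\,[Q'(w)g].$$

The dimension of $Q_1$ attains its maximum on an open set, where $Q_1$ is a field. Maximality of $q$ therefore gives $Q_1=Q$ everywhere. For $D=Q'(w)g$ this means $D=QD=DQ$. Differentiation of $Q^2=Q$ gives $D=QD+DQ$, whence $D=0$.

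Pass to a window $(V',W')$ with $W'$ connected, so that $Q$ is constant on $W'$. Each $v\in V_1\cap V'$ is orthogonal to some point of $W'$, and hence $z(v)\in Q^\perp$. Finally, $Q^\perp\subset\Sigma(w)$ on a residual subset of $W'$. ■

Let $\mathscr S^k$ denote the space of real symmetric matrices of order $k$.

**Theorem 4** *Let $N=\operatorname{cone}\bigcup_iA_i\subset\mathbb R^n$, where each of the at most countably many sets $A_i$ is a zonoid or a compact subset of a rectifiable curve. If $k\ge3$, then no linear mapping $L:\mathscr S^k\to\mathbb R^n$ satisfies $L^{-1}(N)=\mathscr S^k_+$.*

*Proof.* Suppose that $L$ exists. Restricting it to a principal block, we may assume that $k=3$. For $w\in\mathbb S$, define the linear subspace
$$E_w=\{y:\ L(I-ww^\top)\pm\varepsilon y\in N\ \text{ for some }\varepsilon>0\}.$$
If $y,y'\in N$ and $y+y'\in E_w$, then $y,y'\in E_w$. Furthermore,

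$$L(vv^\top)\in E_w\iff v\perp w.\tag{11}$$

For every $v\in\mathbb S$, the vector $L(vv^\top)$ is nonzero and has a representation

$$L(vv^\top)=\sum_{j=1}^mc_jz_j,\qquad z_j\in A_{i_j},\quad |z_j|\ge1/l,\quad 1/l\le c_j\le l.\tag{12}$$

For fixed integers $m,l,i_1,\dots,i_m$, the solutions $(v,c,z)$ of (12) form a compact set. By Baire's theorem, one choice of these integers serves all $v$ in an open set.

Select the lexicographically smallest solution for each such $v$. The resulting functions $z_j(v)$ are Borel, and hence continuous on a residual set (Kechris, 1995, Theorem 8.38). By (11), $z_j(v)\in E_w$ whenever $v\perp w$.

Apply Lemma 3 successively to those $z_j$ whose sets $A_{i_j}$ lie on curves. We obtain a window $(V,W)$ and balanced sets $V_0,W_0$ such that all the $z_j$ are continuous on $V_0$, and the curve terms satisfy

$$z_j(v)\in E_w\quad\text{for all }v\in V_0,\ w\in W_0.\tag{13}$$

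For each remaining $j$ and each $w\in W_0$, the set $A_{i_j}\cap E_w$ is a nonempty face of a zonoid. By Lemma 1 and Baire's theorem, the direction spaces of these faces take constant values $D_j$ on a set $W^*\subset W_0$ that is a dense subset of an open set $W'\subset W$. Thus

$$z_j(v)-z_j(v')\in D_j\quad\text{for }v,v'\in V_0\cap w^\perp\tag{14}$$

whenever $w\in W^*$. By (A) and continuity, (14) holds for all $w\in W'$.

Choose successively
$$w^*\in W^*,\qquad v^*\in V_0\cap(w^*)^\perp,\qquad w\in W_0\cap W'\cap(v^*)^\perp,\qquad v\in V_0\cap w^\perp,$$
with $w\ne\pm w^*$ and $v\ne\pm v^*$. This is possible because the sets are balanced. The circles $w^\perp$ and $(w^*)^\perp$ meet only at $\pm v^*$, so $v\not\perp w^*$.

The curve terms $z_j(v)$ belong to $E_{w^*}$ by (13). For the zonoid terms, (14) gives $z_j(v)\in z_j(v^*)+D_j\subset E_{w^*}$. Hence $L(vv^\top)\in E_{w^*}$, which contradicts (11). ■

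**Corollary 1** *If $k\ge3$, then $\mathscr S^k_+$ is not the closure of a linear image of a dominance cone.*

*Proof.* If $\operatorname{cl}\pi(K)=\mathscr S^k_+$, then $(\pi^*)^{-1}(K^+)=\mathscr S^k_+$. This is excluded by (6) and Theorem 4. ■

After facial reduction, conic duality turns a second order cone lift of $\mathscr S^3_+$ into a mapping $L$ as in Theorem 4, with $N$ generated by finitely many balls and points. The theorem of Fawzi (2019) is therefore a special case. Theorem 4 also excludes strictly feasible lifts whose factors include cones $\{(x,s):\mathbb E|\langle\xi,x\rangle|\le s\}$ and cones of polynomials of any degree that are nonnegative on a compact interval. The duals of these cones are generated by zonoids and by moment curves, respectively.

## 5. Application to convex problems with dominance constraints

We now consider finite systems

$$X=\{x\in X_0:\ G_i(H_i(x),t)\le0\ \text{ for all } t\in T_i,\ i=1,\dots,m\}.\tag{15}$$

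Here $X_0\subset\mathbb R^n$ is a convex polyhedron, the $H_i$ are affine, the $T_i$ are compact intervals, and each $G_i$ has the form (2) with its own benchmark. The system is *strictly feasible* if some $\tilde x\in X_0$ satisfies all the dominance inequalities strictly. This is the qualification condition used in the convex case by Dentcheva and Ruszczyński (2007).

**Theorem 5** *Every smooth convex body $D\subset\mathbb R^n$, $n\ge2$, is the feasible set of a strictly feasible system (15) with $X_0=\mathbb R^n$.*

*Proof.* Put $y=(1,x)$ and apply Theorem 2 to the cone over $\{1\}\times D$. By (3), the body $D$ is described by finitely many inequalities
$$\int(-\langle u,y\rangle)_+\,d\rho\le\langle c,y\rangle,$$
all of which are strict in its interior.

For one such inequality, adjoin a point $*$ of unit mass to the measure space of $\rho$, and normalize the measure. Let $R$ exceed the maximum of $\langle c,y\rangle$ on $D$. Define $Y_0=-R$ and $H(x)=\langle c,y\rangle-R$ at $*$. Elsewhere, define $Y_0=0$ and $H(x)=\langle u,y\rangle$.

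Take $T=[0,1]$. Since $Y_0\le0$, the function $G(H(x),\cdot)$ is nonincreasing on $T$. The dominance constraint thus reduces to its value at $t=0$, which reads

$$\int(-\langle u,y\rangle)_+\,d\rho\le\min\{R,\langle c,y\rangle\}.\tag{16}$$

It implies the original inequality and coincides with it on $D$. The resulting constraints can be placed together on a product space. ■

Corollary 1 does not settle the case of positive semidefinite matrices of order three and trace one, because that set avoids the vertex of the cone. The next proof finds the structure of a necklace without fixing a point.

**Theorem 6** *Let $X$ be given by a strictly feasible system (15), let $k\ge3$, and let $\pi:\mathbb R^n\to\mathscr S^k$ be affine. If $\pi(X)\subset\mathscr S^k_+$, then there is a unit vector $w$ such that $\pi(X)$ contains no positive multiple of $ww^\top$. In particular, $\pi(X)$ is neither $\mathscr S^k_+$ nor $\{M\in\mathscr S^k_+:\operatorname{tr}M=1\}$.*

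*Proof.* Suppose that no such $w$ exists. For a unit vector $v$, put
$$X_v=\{x\in X:\ v^\top\pi(x)v=0\}.$$
Any two unit vectors $v,v'$ have a common orthogonal unit vector, so $X_v\cap X_{v'}\ne\emptyset$.

We work in the finite dimensional space of affine functions on $\mathbb R^n$. Fix one constraint and omit its index. For $t\in T$ and measurable $\lambda:\Omega\to[0,1]$, define
$$\ell_{t,\lambda}(x)=\mathbb E(t-Y_0)_+-\mathbb E[\lambda(t-H(x))].$$
Then $\min_\lambda\ell_{t,\lambda}(x)=-G(H(x),t)$. Let $\Lambda$ be the set of all these functions, for all the constraints. It is compact, by weak$^*$ compactness of the set of functions $\lambda$. Let $\Lambda_0$ consist of the constant $1$ and finitely many affine functions whose nonnegativity defines $X_0$.

At $\tilde x$, the elements of $\Lambda$ are bounded below by a positive number, and those of $\Lambda_0$ are nonnegative. Along any convergent sequence in $\operatorname{cone}(\Lambda\cup\Lambda_0)$, the total weight on $\Lambda$ is therefore bounded. It follows that this cone is closed. By the semi-infinite Farkas lemma (Goberna and López, 1998, Chapter 3), it consists exactly of the affine functions that are nonnegative on $X$.

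In particular, $v^\top\pi(\cdot)v$ is a finite positive combination of elements of $\Lambda\cup\Lambda_0$. Each of these elements vanishes on $X_v$.

Return to a fixed constraint, and call $(t,\lambda)$ *tight* if $\ell_{t,\lambda}$ vanishes on some $X_v$. Let $(t,\lambda)$ and $(t',\lambda')$ be tight, with $t<t'$. The corresponding functions vanish at a common point $x\in X$, where both $\lambda$ and $\lambda'$ must attain the above minima. Hence, up to null sets,

$$\{\lambda>0\}\subset\{H(x)\le t\}\subset\{H(x)<t'\}\subset\{\lambda'=1\}.\tag{17}$$

Let $J$ be the set of thresholds occurring in tight pairs. For $t\in J$, let $\Omega_t^-$ be the essential intersection of the events $\{\lambda=1\}$, and $\Omega_t^+$ the essential union of the events $\{\lambda>0\}$, over all tight pairs $(t,\lambda)$. By (17),
$$\Omega_t^-\subset\Omega_t^+\subset\Omega_{t'}^-\qquad\text{for } t<t'.$$
The sets
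$$\widehat Z(t)=\{\ell_{t,\lambda}:\ \mathbf 1_{\Omega_t^-}\le\lambda\le\mathbf 1_{\Omega_t^+}\}\subset\Lambda$$
are zonoids, and they contain all functions given by tight pairs. The events $\Omega_t^+\setminus\Omega_t^-$ are essentially disjoint, so all but countably many $\widehat Z(t)$ are singletons. The singletons lie in the range of
$$t\mapsto\mathbb E(t-Y_0)_+-t\,\mathbb P(\Omega_t^-)+\mathbb E\big[H(\cdot)\mathbf 1_{\Omega_t^-}\big],\qquad t\in J.$$
This mapping has bounded variation, because the events increase. The closure of its range is thus a compact subset of a rectifiable curve, contained in $\Lambda$.

Let $N$ be generated by $\Lambda_0$ together with these curve sets and countably many zonoids, for all the constraints. Define $[L(M)](x)=\operatorname{tr}(M\pi(x))$. We have shown that $L(vv^\top)\in N$ for all $v$, so $L(\mathscr S^k_+)\subset N$. Conversely, if $L(M)\in N$, then $L(M)$ is nonnegative on $X$, and our supposition gives $w^\top Mw\ge0$ for all $w$. Thus $L^{-1}(N)=\mathscr S^k_+$, contrary to Theorem 4. ■

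Two examples show the limits of this result. First, let $\sigma$ be the uniform measure on the unit sphere of $\mathbb R^k$. The inequality
$$\int(-v^\top Mv)_+\,\sigma(dv)\le\min\{1,s\}$$
has the form (16), so it is a strictly feasible dominance constraint in the variables $(M,s)$. The face $s=0$ of its feasible set is $\mathscr S^k_+$. The semidefinite cone thus occurs as a face, although never as a projection. Imposing $s=0$ destroys strict feasibility.

Second, one strictly feasible dominance constraint can impose a two-parameter family of the inequalities $v^\top Mv\ge0$. Let $\Omega$ consist of a point $*$ of unit mass and two copies of $[-1,1]$ with Lebesgue measure, normalized. For $x=(\alpha_1,\alpha_2,\beta_1,\beta_2,\gamma)$, with $\alpha_i\ge0$ and $\gamma\le1$, put
$$Y_0(*)=-3,\quad [H(x)](*)=\gamma-3,\qquad Y_0(i,s)=2s,\quad [H(x)](i,s)=\alpha_is+\beta_i .$$
On $T=[-2,2]$ we have
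$$5G(H(x),t)=\sum_{i=1}^2\max_{|u_i|\le1}\int_{-1}^{u_i}(t-\alpha_is-\beta_i)\,ds-\frac{(t+2)^2}{2}-\gamma .$$
For fixed $u$, the maximum over $t$ is attained at $t=u_1+u_2$. The constraint is therefore equivalent to
$$\sum_{i=1}^2\big[\alpha_i(u_i^2-1)+2\beta_i(u_i+1)\big]-(u_1+u_2)^2+2\gamma+4\ge0\quad\text{on }[-1,1]^2 .$$
It holds strictly at $x=(2,2,0,0,1)$. It says that $v^\top M(x)v\ge0$ for all $v=(u_1,u_2,1)$ with $|u_i|\le1$, where the affine mapping $M$ parametrizes the hyperplane $M_{12}=-1$ of $\mathscr S^3$.

The obstruction in Theorem 6 is thus not that $T$ has dimension one. It arises because every two of the faces $X_v$ meet, which forces the nesting (17).
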